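\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{parskip}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}[lemma]{\textsc{Theorem}}
\newtheorem{corollary}[lemma]{\textsc{Corollary}}
\theoremstyle{definition}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Bb}{{\mathbb B}}
\newcommand{\Lb}{{\mathbb L}}
\newcommand{\Db}{{\mathbb D}}
\newcommand{\Tb}{{\mathbb T}}
\newcommand{\clf}{{\mathcal F}}
\newcommand{\clr}{{\mathcal R}}
\newcommand{\Ind}{{\mathbf 1}}
\newcommand{\nrm}[1]{\Vert #1\Vert}

\begin{document}

\thispagestyle{empty}
\vspace*{15mm}

\begin{center}
{\large\bfseries Stochastic Approximation in Banach Spaces}\\[2mm]
{\large\bfseries With Unbounded and Discontinuous Operators}
\end{center}
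\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{10mm}

\begin{abstract}
Karandikar and Rao proved that stochastic approximation with a contractive drift and tight independent noise converges on every Banach space. We extend their theorem by allowing a discontinuous accretive term in the drift, and a nonexpansive map after each step, such as the resolvent of an unbounded operator. Additive noise with mean zero can then lead to a wrong limit, even in the plane. We prove that, on \emph{every} Banach space, this can happen only if the approximate solutions lie on finitely many Lipschitz hypersurfaces. The precise form of our condition has a converse, and the condition can be dispensed with exactly when the norm is uniformly G\^ateaux differentiable.
\end{abstract}

\newpage
\pagestyle{plain}

\section{Introduction}

Let $\Bb$ be a real Banach space, and suppose that the zero $x^*$ of a map $G:\Bb\to\Bb$ is to be found from noisy evaluations of $G$. The method of Robbins and Monro \cite{RM} is to choose small step sizes $\beta_n$ and iterate
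\begin{equation}\label{plain}
X_{n+1}=X_n-\beta_n\bigl(G(X_n)+\lambda_nW_{n+1}\bigr),\qquad n\ge0.
\end{equation}
Here $\{W_n\}$ is the noise, and the scalar $\lambda_n$ may depend on the past.

Following the work \cite{KRV} in $\R^d$ and \cite{KR1} in Banach spaces, Karandikar and Rao \cite[Theorem 1]{KR2} proved that \eqref{plain} converges almost surely on every Banach space. Their noise is independent, centred and tight, with suitable moments, and their drift satisfies
\begin{equation}\label{old}
\nrm{x-x^*-\tau G(x)}\le\rho\nrm{x-x^*}
\end{equation}
for some $\tau>0$, $\rho<1$ and all $x\in\Bb$. This brings in spaces such as $C[0,1]$ and $L^1$. However, \eqref{old} forces $\nrm{G(x)}\le2\tau^{-1}\nrm{x-x^*}$. It therefore excludes jumps at the solution, and it excludes differential operators, which are often the reason for working in these spaces.

An unbounded operator $A$ is usually handled by applying its resolvent $(I+\beta_nA)^{-1}$ after each step. Accordingly, we study
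\begin{equation}\label{SA}
X_{n+1}=J_n\Bigl(X_n-\beta_n\bigl(G(X_n)+T(X_n)+\lambda_nW_{n+1}\bigr)\Bigr),\qquad n\ge0,
\end{equation}
where the maps $J_n$ are nonexpansive and $T$ is accretive, possibly discontinuous.

Convergence with resolvent steps is known in Hilbert spaces \cite{Bi,CP,RVV} and in metric spaces of nonpositive curvature \cite{Pi}; see \cite{BCCL} for convex minimization on reflexive spaces. These works allow some drifts and noises that we do not, but they all restrict the geometry. In $\R^d$, a nonsmooth norm can be replaced by a smooth envelope \cite{CMSS}, and \cite{NNNM} uses this for Lipschitz drifts under general moment conditions. That device is not available for \eqref{SA}, since a map that is nonexpansive in one norm need not be so in a nearby norm.

In fact, the obvious extension of \cite{KR2} to \eqref{SA} is false. Take $\R^2$ with the maximum norm, and let $J_n$ raise the smaller coordinate by $\beta_n$, stopping if it reaches the larger one. This is the resolvent of an $m$-accretive operator (see Section \ref{sec-conv}). Let $G=I$, $T=0$, $\lambda_n=1$, so that without noise the iterates tend to $0$. If $X_0=0$ and $W_n=\pm(\frac12,-\frac12)$, then $X_n=(c_n,c_n)$, where
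\begin{equation}\label{wrong}
c_{n+1}=(1-\beta_n)c_n+\tfrac12\beta_n,\qquad\text{so that}\qquad X_n\to(\tfrac12,\tfrac12).
\end{equation}

In this example, the points that $J_n$ leaves nearly fixed lie on a line. We show that a degeneracy of this kind is the only obstruction. For bounded $\lambda_n$, the iteration converges unless the approximate solutions can be covered by finitely many Lipschitz hypersurfaces, and \emph{nothing is assumed about $\Bb$}. The main idea is to smooth the norm by averaging finitely many of its translates, each centred at an approximate solution. Such an average is almost decreased by $J_n$, and a minimax argument shows that it can be made almost smooth in the directions of the noise.

\section{Main Result}

Fix $x^*\in\Bb$, a starting point $X_0\in\Bb$, and a closed subspace $\Lb\subseteq\Bb$ in which $T$ and the noise take their values. The choice $\Lb=\Bb$ is always possible; smaller $\Lb$ will matter only for the converse. We make the following assumptions.

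\begin{itemize}
\item[$(A1)$] $\nrm{G(x)}\le C(1+\nrm x)$. For each $r>0$ there are $\tau>0$ and $\rho\in[0,1)$, depending on $r$, such that \eqref{old} holds whenever $\nrm{x-x^*}\ge r$.

\item[$(A2)$] Each $J_n:\Bb\to\Bb$ is nonexpansive, that is, $1$-Lipschitz. The map $T:\Bb\to\Lb$ has relatively compact range and is accretive:
\[\nrm{x-y+t(T(x)-T(y))}\ge\nrm{x-y}\qquad\forall x,y\in\Bb,\ t>0.\]

\item[$(A3)$] The constants $\beta_n\in(0,1)$ satisfy $\beta_n\to0$ and $\sum_n\beta_n=\infty$. The $\Lb$-valued random variables $W_n$ are independent with mean zero, their laws are tight, $\{\nrm{W_n}\}$ is uniformly integrable, and
\begin{equation}\label{N}
\textstyle\sum_{n\ge0}\E\bigl[\min(1,\beta_n^2\nrm{W_{n+1}}^2)\bigr]<\infty.
\end{equation}

\item[$(A4)$] The real random variable $\lambda_n$ is measurable for $\clf_n=\sigma(W_1,\dots,W_n)$, and $|\lambda_n|\le C(1+\max_{k\le n}\nrm{X_k})$.
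\end{itemize}

It is understood that $X_n$, $G(X_n)$ and $T(X_n)$ are strongly $\clf_n$-measurable. This is automatic if $\Bb$ is separable and $G,T$ are Borel. The \emph{approximate solutions} are the points of
\[
Z_\epsilon=\bigl\{z\in\Bb:\ \nrm{z-x^*}\le\epsilon,\ \ \nrm{T(z)}\le\epsilon,\ \ \nrm{J_n(z)-z}\le\epsilon\beta_n\text{ for all large }n\bigr\},
\]
where how large $n$ must be may depend on $z$.

For a convex Lipschitz function $\psi:\Bb\to\R$, put
\[\Delta_w\psi(x)=\psi(x+w)+\psi(x-w)-2\psi(x).\]
The quotient $\Delta_{tw}\psi(x)/t$ is nonnegative and nondecreasing in $t>0$. Its limit as $t\downarrow0$ is the sum of two one-sided derivatives,
\[\kappa_\psi(x,w)=\psi'(x;w)+\psi'(x;-w).\]
Call $Z\subseteq\Bb$ \emph{thin} if there are a convex Lipschitz $\psi$ and a finite set $E\subseteq\Lb$ with
\begin{equation}\label{thin}
\textstyle\sum_{e\in E}\kappa_\psi(z,e)\ge1\qquad\forall z\in Z,
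\end{equation}
and \emph{thick} otherwise. A \emph{Lipschitz hypersurface} is a set $\{y+\theta(y)e:y\in\ker f\}$, where $f\in\Bb^*$, $f(e)=1$ and $\theta:\ker f\to\R$ is Lipschitz. By Lemma \ref{cover} below, \emph{a set that cannot be covered by finitely many Lipschitz hypersurfaces is thick}. In $\R^d$, for instance, every set of Hausdorff dimension greater than $d-1$ is thick.

Finally, recall that the norm is \emph{uniformly G\^ateaux differentiable} if
\begin{equation}\label{UG}
\lim_{t\downarrow0}\ \sup_{\nrm u=1}\frac{\nrm{u+tw}+\nrm{u-tw}-2}{t}=0\qquad\forall w\in\Bb.
\end{equation}

\begin{theorem}\label{main}
Let $\Bb$ be any Banach space, let $(A1)$--$(A4)$ hold, and let $\{X_n\}$ be given by \eqref{SA}. Then $X_n\to x^*$ almost surely in each of the following cases.
\begin{itemize}
\item[$(S1)$] $Z_\epsilon$ is thick for every $\epsilon>0$, and $\sup_n|\lambda_n|<\infty$ almost surely.
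\item[$(S2)$] $Z_\epsilon$ is thick for every $\epsilon>0$, and for each $s$ in a dense subset of $\Bb$ there is $C_s<\infty$ with
\begin{equation}\label{growth}
\nrm{J_n(x^*+ts)-(x^*+ts)}\le C_s\,t\,\beta_n\qquad\forall t\ge1,\ n\ge0.
\end{equation}
\item[$(S3)$] $Z_\epsilon$ is nonempty for every $\epsilon>0$, and the norm is uniformly G\^ateaux differentiable.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{KR2} is contained in the case $J_n=I$, $T=0$. There $Z_\epsilon$ is a ball and \eqref{growth} is trivial, so $(S2)$ holds. The three noise hypotheses of \cite{KR2}, all for centred noise, are:
\begin{itemize}
\item i.i.d., with $\E\nrm{W_1}^2<\infty$ and $\sum\beta_n^2<\infty$;
\item i.i.d., with $\E\nrm{W_1}^\alpha<\infty$ and $\beta_n\le Dn^{-1/\alpha}$, where $1\le\alpha<2$;
\item independent and tight, with $\sup_n\E\nrm{W_n}^\alpha<\infty$ and $\sum\beta_n^\alpha<\infty$, where $1<\alpha\le2$.
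\end{itemize}
Each gives tightness and uniform integrability. Condition \eqref{N} follows from $\min(1,u^2)\le u^\alpha$ in the first case (with $\alpha=2$) and in the third. In the second it follows from
\[\textstyle\sum_{n\ge1}\min(1,u^2n^{-2/\alpha})\le\int_0^\infty\min(1,u^2t^{-2/\alpha})\,dt=\frac{2}{2-\alpha}u^\alpha.\]
Even for $J_n=I$ and $T=0$ the class of drifts is larger. On $C[0,1]$, the map $G(x)=x+x^{1/3}$ satisfies $(A1)$ with $\rho=1-\tau$ and $\tau/(1-\tau)=r^{2/3}$, but it does not satisfy \eqref{old} for all $x$.
\end{remark}

A set-valued operator $A$ on $\Bb$ is \emph{$m$-accretive} if, for every $\beta>0$, $(I+\beta A)^{-1}$ is a nonexpansive map defined on all of $\Bb$. For such operators Theorem \ref{main} gives the following.

\begin{corollary}\label{cor}
Let $A$ be $m$-accretive, let $0\in G(x^*)+Ax^*$, and put $g=G(x^*)$. Suppose that $G-g$ satisfies $(A1)$, as it does when $I-G$ is a contraction, and that $(A3)$, $(A4)$ hold. Then the sequence
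\begin{equation}\label{FB}
X_{n+1}=(I+\beta_nA)^{-1}\bigl(X_n-\beta_n(G(X_n)+\lambda_nW_{n+1})\bigr)
\end{equation}
converges to $x^*$ almost surely in each of the following cases.
\begin{itemize}
\item[(i)] $\Bb$ is arbitrary, and $A$ is linear and densely defined.
\item[(ii)] $\Bb$ is arbitrary, $\{\lambda_n\}$ is bounded, and there is a dense linear subspace $\Db$ such that $\operatorname{dist}(-g,A(x^*+s))\to0$ as $s\to0$ within each finite dimensional subspace of $\Db$.
\item[(iii)] $\Bb=C(\Tb^d)$, and $Au=H(\nabla u)$ in the viscosity sense, with $H:\R^d\to\R$ continuous. Either $\{\lambda_n\}$ is bounded or $H$ is Lipschitz.
\item[(iv)] The norm is uniformly G\^ateaux differentiable, and $A$ is arbitrary.
\end{itemize}
\end{corollary}

\begin{remark}
If $A-cI$ is $m$-accretive for some $c>0$, the proximal point iteration $X_{n+1}=(I+\beta_nA)^{-1}(X_n-\beta_n\lambda_nW_{n+1})$ is also of the form \eqref{FB}. One takes the operator $A-cI$, the drift $cI$ and the steps $\beta_n/(1+c\beta_n)$.
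\end{remark}

The next theorem shows that thickness and \eqref{UG} are the right conditions. It concerns the simplest instance of \eqref{SA}, with $x^*=0$:
\begin{equation}\label{simple}
X_{n+1}=J_n\bigl((1-\beta_n)X_n-\beta_nW_{n+1}\bigr),\qquad X_0=0.
\end{equation}

\begin{theorem}\label{converse}
Let $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$. In both parts below, the maps $J_n$ are nonexpansive, and the noise is i.i.d., symmetric and finitely valued.
\begin{itemize}
\item[(a)] Let $Z$ be a countable thin subset of a separable Banach space $\Lb$, with $0\in Z$. There are an isometric embedding of $\Lb$ in $\Bb=C[0,1]$, maps $J_n$ on $\Bb$ and an $\Lb$-valued noise such that each $z\in Z$ is fixed by $J_n$ for all large $n$, and yet $\liminf_n\nrm{X_n}>0$ almost surely.
\item[(b)] Let $\Bb$ be a Banach space whose norm is not uniformly G\^ateaux differentiable. There are maps $J_n$ on $\Bb$ with $J_n(0)=0$, and a noise, such that $X_n$ does not tend to $0$ in probability.
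\end{itemize}
\end{theorem}

\begin{remark}
Let $Z\ni0$ be a countable subset of a separable space $\Lb$. Suppose all we know about the nonexpansive maps $J_n$ is that they eventually fix each point of $Z$ in some neighbourhood of $0$. By $(S1)$ and part (a), this guarantees $X_n\to0$ in \eqref{simple}, for every $\Bb\supseteq\Lb$ and every noise satisfying $(A3)$, \emph{if and only if} $Z$ meets each neighbourhood of $0$ in a thick set. Likewise, by $(S3)$ and part (b), ``thick'' can be replaced by ``nonempty'' on a given space \emph{if and only if} \eqref{UG} holds. These are statements about classes of iterations. We do not claim that thickness is necessary for each individual iteration to converge.
\end{remark}

The proof of Theorem \ref{main} rests on a construction of Lyapunov functions that involves no probability. We give it first.

\section{Deterministic estimates}

Part (i) of the first lemma is a finite version of a well known theorem of Zaj\'{\i}\v{c}ek \cite{Za} on the points where a convex function is not differentiable. We include the short proof.

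\begin{lemma}\label{cover}
\emph{(i)} Every thin set is contained in finitely many Lipschitz hypersurfaces.

\emph{(ii)} Every dense subset of $\Bb$ is thick.

\emph{(iii)} Let $Z\subseteq\Bb$, $z_0\in\Bb$, and let $\Db$ be a dense linear subspace. If $\{s\in F:z_0+s\in Z\}$ is a neighbourhood of $0$ in $F$ for every finite dimensional subspace $F\subseteq\Db$, then $Z$ is thick.
\end{lemma}

\begin{proof}
By \eqref{thin} and scaling, for (i) it suffices to cover the set $\{z:\kappa_\psi(z,e)\ge\eta\}$, where $\psi$ is convex and $1$-Lipschitz, $\nrm e=1$ and $\eta>0$. Let $Q$ be a finite $\eta/4$-net of $[-1,1]$. For $z$ in this set, $[-\psi'(z;-e),\psi'(z;e)]$ is a subinterval of $[-1,1]$ of length at least $\eta$. If $q\in Q$ is within $\eta/4$ of its midpoint, then
\begin{equation}\label{corner}
\psi(z+te)\ge\psi(z)+qt+\tfrac\eta4|t|\qquad\forall t\in\R.
\end{equation}
Choose $f\in\Bb^*$ with $f(e)=1$. Suppose that $y+te$ and $y'+t'e$, with $y,y'\in\ker f$, both satisfy \eqref{corner} with the same $q$. Using the increments $t'-t$ and $t-t'$ and adding, we get
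\[\tfrac\eta2|t-t'|\le\psi(y+t'e)-\psi(y'+t'e)+\psi(y'+te)-\psi(y+te)\le2\nrm{y-y'}.\]
So the points belonging to a given $q$ form the graph of a Lipschitz function on a subset of $\ker f$. This function has a Lipschitz extension to $\ker f$, which proves (i).

A Lipschitz hypersurface is the zero set of the Lipschitz function $u(x)=f(x)-\theta(x-f(x)e)$, which satisfies $u(x+te)=u(x)+t$. Hence
\[|u(x+te')-u(x)|\ge|t|\bigl(1-\operatorname{Lip}(u)\nrm{e-e'}\bigr),\]
and for $e'$ close to $e$ each line with direction $e'$ meets the hypersurface at most once. In particular the hypersurface is closed and nowhere dense, which gives (ii).

Given finitely many hypersurfaces, choose such a direction $e'\in\Db$ for each, and let $F$ be the span of these directions. By Fubini's theorem, each hypersurface meets $z_0+F$ in a Lebesgue null set. This gives (iii).
\end{proof}

The next lemma is the key to the paper.

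\begin{lemma}\label{smooth}
Let $Z$ be thick, $K\subseteq\Lb$ compact and $\epsilon>0$. There are $z_1,\dots,z_m\in Z$, a probability vector $(p_1,\dots,p_m)$ and $h>0$ such that
\begin{equation}\label{V}
V(x)=\textstyle\sum_{j=1}^mp_j\nrm{x-z_j}
\end{equation}
satisfies $\Delta_{tw}V(x)\le\epsilon|t|$ for all $x\in\Bb$, $w\in K$ and $|t|\le h$.
\end{lemma}

\begin{proof}
Let $E\subseteq K$ be a finite $\epsilon/4$-net. Let $\mathcal C$ be the set of convex $1$-Lipschitz functions $\psi$ on $\Bb$ with $\psi(0)=0$. It is convex, and by Tychonoff's theorem it is compact under pointwise convergence. Put
\[S_h(\psi,z)=h^{-1}\textstyle\sum_{e\in E}\Delta_{he}\psi(z).\]
This is affine and continuous in $\psi$, and it decreases to $\sum_{e\in E}\kappa_\psi(z,e)$ as $h\downarrow0$.

For each $\psi\in\mathcal C$ we have $\inf_{z\in Z}\sum_{e\in E}\kappa_\psi(z,e)=0$, since otherwise a multiple of $\psi$ would satisfy \eqref{thin}. So the open sets $\{\psi:S_h(\psi,z)<\epsilon/2\}$, with $z\in Z$ and $h>0$, cover $\mathcal C$. Take a finite subcover, and the smallest $h$ occurring in it. We obtain $z_1,\dots,z_m\in Z$ with
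\[\min_{j\le m}S_h(\psi,z_j)<\epsilon/2\qquad\forall\psi\in\mathcal C.\]
Thus the convex set $\{(S_h(\psi,z_j))_{j\le m}:\psi\in\mathcal C\}\subseteq\R^m$ is disjoint from $[\epsilon/2,\infty)^m$. Separate the two sets by a nonzero linear functional that is larger on the second. Its coefficients $p_j$ must be nonnegative, and we normalize them to have sum $1$. Then
\[\textstyle\sum_jp_jS_h(\psi,z_j)\le\epsilon/2\qquad\forall\psi\in\mathcal C.\]
For a given $x$, apply this to $\psi(z)=\nrm{x-z}-\nrm x$. By monotonicity of the quotients, $\Delta_{te}V(x)\le\epsilon|t|/2$ for $e\in E$ and $|t|\le h$. Replacing $e$ by a point $w$ with $\nrm{w-e}\le\epsilon/4$ adds at most $\epsilon|t|/2$.
\end{proof}

If \eqref{UG} holds, no averaging is needed away from the centre. By homogeneity and the same use of a finite net, for each compact $K$ and $\epsilon>0$ there is $h>0$ with
\begin{equation}\label{UGK}
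\nrm{y+tw}+\nrm{y-tw}-2\nrm y\le\epsilon|t|\qquad\forall y\in\Bb,\ w\in K,\ |t|\le h\nrm y.
\end{equation}

We now build a Lyapunov function for each scale $R$. Write $\Phi=G+T$. Fix $r>0$, take $\tau,\rho$ from $(A1)$, and put $c=(1-\rho)/\tau$. Fix numbers $\Lambda$ and $\epsilon$ with
\begin{equation}\label{param}
\Lambda\ge1,\qquad0<64\Lambda\epsilon\le\min(c,1),
\end{equation}
and a compact set $K\subseteq\Lb$ containing the range of $T$. Call a set $\clr\subseteq[4r,\infty)$ \emph{admissible} if there are an integer $n_0$ and convex $1$-Lipschitz functions $V_R$, $R\in\clr$, such that for all $R\in\clr$ and $n\ge n_0$,
\begin{align}
\bigl|V_R(x)-\nrm{x-x^*}\bigr|&\le\epsilon R&&\forall x,\label{V1}\\
V_R(x-\beta_n\Phi(x))&\le V_R(x)-8\Lambda\epsilon R\beta_n&&\text{if }\nrm{x-x^*}\ge R/4,\label{V2}\\
V_R(J_n(x))&\le V_R(x)+\epsilon R\beta_n&&\forall x,\label{V3}\\
\Delta_{tw}V_R(x)&\le\epsilon|t|&&\text{if }\nrm{x-x^*}\ge R/8,\label{V4}
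\end{align}
the last for all $w\in K$ and $|t|\le\Lambda R\beta_n$.

\begin{theorem}\label{lyap}
\emph{(i)} Under any of $(S1)$--$(S3)$, the set $\{4r\}$ is admissible.

\emph{(ii)} Under $(S2)$ or $(S3)$, the set $\{2^iR_0:i\ge0\}$ is admissible for some $R_0\ge4r$.
\end{theorem}

\begin{proof}
Let $\delta=\epsilon\min(1,\tau)$. In every case $V_R$ will have the form \eqref{V}, with $\nrm{z_j-x^*}\le\delta R$. This gives \eqref{V1}. It also gives
\begin{equation}\label{away}
\nrm{x-z_j}\ge R/16\qquad\text{if }\nrm{x-x^*}\ge R/8.
\end{equation}
Since $\nrm{J_n(x)-z_j}\le\nrm{x-z_j}+\nrm{J_n(z_j)-z_j}$, inequality \eqref{V3} holds as soon as
\begin{equation}\label{needJ}
\nrm{J_n(z_j)-z_j}\le\epsilon R\beta_n\qquad\forall j.
\end{equation}

Next let $\nrm{x-x^*}\ge R/4\ge r$. By $(A1)$,
\[\nrm{x-z_j-\tau G(x)}\le\nrm{x-z_j}-(1-\rho)\nrm{x-x^*}+2\delta R.\]
By convexity, $V_R(x-tG(x))\le V_R(x)-t(c/4-2\epsilon)R$ for $0\le t\le\tau$. Suppose that $2\beta_n\le\tau$ and that
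\begin{equation}\label{needT}
V_R(x-tT(x))\le V_R(x)+2\epsilon Rt\qquad\text{for }t=2\beta_n.
\end{equation}
The point $x-\beta_n\Phi(x)$ is the midpoint of $x-2\beta_nG(x)$ and $x-2\beta_nT(x)$. Hence
\[V_R(x-\beta_n\Phi(x))\le V_R(x)-(c/4-4\epsilon)R\beta_n,\]
which implies \eqref{V2} by \eqref{param}. It remains to arrange \eqref{V4}, \eqref{needJ} and \eqref{needT} for large $n$, uniformly in $R\in\clr$.

(i) Let $R=4r$ and $\epsilon'=\epsilon\min(1,R)$. Under $(S1)$ or $(S2)$, obtain $V_R$ from Lemma \ref{smooth} applied to $Z_{\delta R}$, $K$ and $\epsilon'$. Under $(S3)$, take $V_R(x)=\nrm{x-z_1}$ with $z_1\in Z_{\delta R}$, and use \eqref{UGK} and \eqref{away}. Either way, there is $h>0$ with
\[\Delta_{tw}V_R(x)\le\epsilon'|t|\qquad\text{if }\nrm{x-x^*}\ge R/8,\ w\in K,\ |t|\le h.\]
So \eqref{V4} holds for large $n$. So does \eqref{needJ}, as there are only finitely many $z_j$. By accretivity, $\nrm{x-z_j+tT(x)}\ge\nrm{x-z_j}-t\nrm{T(z_j)}$, and therefore $V_R(x+tT(x))\ge V_R(x)-\epsilon Rt$. Since $T(x)\in K$, for $0<t\le h$ and $\nrm{x-x^*}\ge R/4$ we get
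\[V_R(x-tT(x))\le2V_R(x)-V_R(x+tT(x))+\epsilon't\le V_R(x)+2\epsilon Rt.\]
This gives \eqref{needT} for large $n$.

(ii) We take $R_0\ge\max(4r,\epsilon^{-1}\sup_x\nrm{T(x)})$, so that \eqref{needT} follows from the Lipschitz property.

Under $(S3)$, require also $R_0\ge1/\delta$, and take $V_R(x)=\nrm{x-z_1}$ with one point $z_1\in Z_1$ for all $R$. Then \eqref{needJ} holds for large $n$. By \eqref{UGK} and \eqref{away}, inequality \eqref{V4} holds once $\Lambda\beta_n\le h/16$.

Under $(S2)$, the dense set in \eqref{growth} is thick by Lemma \ref{cover}. Apply Lemma \ref{smooth} to it, obtaining $U(x)=\sum_jp_j\nrm{x-s_j}$ and $h>0$. Choose $a>0$ with $a\max(\nrm{s_j},C_{s_j})\le\delta$ for all $j$, and require also $R_0\ge1/a$. Put
\[z_j=x^*+aRs_j,\qquad V_R(x)=\textstyle\sum_jp_j\nrm{x-z_j}=aR\,U\bigl((x-x^*)/(aR)\bigr).\]
Then $\nrm{z_j-x^*}\le\delta R$, and \eqref{needJ} follows from \eqref{growth}. Moreover $\Delta_{tw}V_R\le\epsilon|t|$ for $w\in K$ and $|t|\le aRh$. So \eqref{V4} holds once $\Lambda\beta_n\le ah$.
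\end{proof}

\section{Proof of the Main Theorem}

The only limit theorem we need is for real random variables. Its conclusion is a one-sided form of the familiar noise condition of Kushner and Clark \cite{KC}.

\begin{lemma}\label{average}
Assume $(A3)$. Then $\beta_n\nrm{W_{n+1}}\to0$ almost surely. Further, let $\eta>0$, and for $n\ge n_0$ let $\zeta_{n+1}$ be real and $\clf_{n+1}$-measurable, with
\[|\zeta_{n+1}|\le\nrm{W_{n+1}},\qquad\E[\zeta_{n+1}\mid\clf_n]\le\eta.\]
Then almost surely there is $N\ge n_0$ such that
\[\textstyle\sum_{k=m}^{n-1}\beta_k\zeta_{k+1}\le\eta+2\eta\sum_{k=m}^{n-1}\beta_k\qquad\forall n\ge m\ge N.\]
\end{lemma}

\begin{proof}
By \eqref{N}, $\sum_n\min(1,\beta_n^2\nrm{W_{n+1}}^2)<\infty$ almost surely, which gives the first assertion. So $\zeta'_{k+1}=\zeta_{k+1}\Ind_{\{\beta_k\nrm{W_{k+1}}\le1\}}$ equals $\zeta_{k+1}$ for all large $k$, almost surely. By uniform integrability, for large $k$,
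\[\E[\zeta'_{k+1}\mid\clf_k]\le\eta+\E\bigl[\nrm{W_{k+1}}\Ind_{\{\nrm{W_{k+1}}>1/\beta_k\}}\bigr]\le2\eta.\]
The martingale with increments $\beta_k(\zeta'_{k+1}-\E[\zeta'_{k+1}\mid\clf_k])$ is bounded in $L^2$ by \eqref{N}, and so converges almost surely. Its increments over all sufficiently late intervals are therefore at most $\eta$.
\end{proof}

As in \cite{KR2}, tightness and uniform integrability confine the noise to a compact set, up to a small mean error. Indeed,
\[\E\bigl[\nrm{W_n}\Ind_{\{W_n\notin K\}}\bigr]\le\E\bigl[\nrm{W_n}\Ind_{\{\nrm{W_n}>M\}}\bigr]+M\,\P(W_n\notin K).\]
Whenever $r,\Lambda,\epsilon$ have been fixed as in \eqref{param}, we can thus choose the compact set $K\subseteq\Lb$ so that it contains the range of $T$ and
\begin{equation}\label{K}
\sup_n\E\bigl[\nrm{W_n}\Ind_{\{W_n\notin K\}}\bigr]\le\epsilon.
\end{equation}
We always do so. Write $d_n=\nrm{X_n-x^*}$.

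\textbf{Step 1:} \emph{Two pathwise bounds.}\\
Let $\clr$ be one of the admissible sets of Theorem \ref{lyap}, with least element $R_*$. Let $\varrho_n$ be an $\clf_n$-measurable random variable with values in $\clr$. We claim that, almost surely on the event $\{|\lambda_n|\le\Lambda\varrho_n\ \forall n\}$, there is $N$ with the following two properties. First,
\begin{equation}\label{E1}
d_{k+1}\le d_k+3\epsilon\varrho_k\qquad\text{if }k\ge N\text{ and }d_k\le\varrho_k.
\end{equation}
Second, if $N\le m\le n$, and if $\varrho_k=R$ and $d_k\ge R/4$ for all $m\le k<n$, then
\begin{equation}\label{E2}
d_n\le d_m+5\Lambda\epsilon R-\epsilon R\textstyle\sum_{k=m}^{n-1}\beta_k.
\end{equation}

To prove this, choose $C_1$ with $\nrm{\Phi(x)}\le C_1(R_*+\nrm{x-x^*})$ for all $x$. Increase $n_0$ so that $10C_1\beta_n\le1$ for $n\ge n_0$. For such $n$, put
\[Y_n=X_n-\beta_n\Phi(X_n),\qquad\Omega_n=\{|\lambda_n|\le\Lambda\varrho_n,\ d_n\ge\varrho_n/4\}\in\clf_n,\]
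\[\zeta_{n+1}=\Ind_{\Omega_n}\frac{V_{\varrho_n}(Y_n-\beta_n\lambda_nW_{n+1})-V_{\varrho_n}(Y_n)}{\Lambda\varrho_n\beta_n}.\]
Then $|\zeta_{n+1}|\le\nrm{W_{n+1}}$. On $\Omega_n$ we have $\nrm{\Phi(X_n)}\le5C_1d_n$, and hence $\nrm{Y_n-x^*}\ge d_n/2\ge\varrho_n/8$.

Let $\nrm{y-x^*}\ge R/8$ and $|t|\le\Lambda R\beta_n$. Jensen's inequality gives $\E V_R(y+tW_{n+1})\ge V_R(y)$. We use \eqref{V4} when $W_{n+1}\in K$, and the Lipschitz property together with \eqref{K} otherwise. This yields
\[\E V_R(y-tW_{n+1})-V_R(y)\le\E\bigl[\Delta_{tW_{n+1}}V_R(y)\bigr]\le3\epsilon|t|.\]
Since $W_{n+1}$ is independent of $\clf_n$, it follows that $\E[\zeta_{n+1}\mid\clf_n]\le3\epsilon$. Let $N$ be given by Lemma \ref{average} with $\eta=3\epsilon$.

On $\Omega_k\cap\{\varrho_k=R\}$, inequalities \eqref{V2} and \eqref{V3} give
\[V_R(X_{k+1})\le V_R(X_k)+R\beta_k(-8\Lambda\epsilon+\epsilon+\Lambda\zeta_{k+1}).\]
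Summing over $m\le k<n$, we get
\[V_R(X_n)\le V_R(X_m)+3\Lambda\epsilon R-(2\Lambda-1)\epsilon R\textstyle\sum_{k=m}^{n-1}\beta_k.\]
With \eqref{V1}, this proves \eqref{E2}. If $d_k\le\varrho_k=R$ and $|\lambda_k|\le\Lambda R$, then \eqref{V3} and the Lipschitz property give
\[V_R(X_{k+1})\le V_R(X_k)+R\beta_k\bigl(2C_1+\Lambda\nrm{W_{k+1}}+\epsilon\bigr).\]
By Lemma \ref{average}, after increasing $N$ the last term is at most $\epsilon R$. With \eqref{V1}, this proves \eqref{E1}.

We record a consequence. Suppose that $N\le m<n$ and $\varrho_k=R$ for $m\le k<n$. Then
\begin{equation}\label{E3}
\min_{m\le k<n}d_k<R/4\quad\Longrightarrow\quad d_n\le R/4+3\epsilon R+5\Lambda\epsilon R\le R/2.
\end{equation}
To see this, apply \eqref{E1} at the last $k<n$ with $d_k<R/4$, and then \eqref{E2} from $k+1$ to $n$.

\textbf{Step 2:} \emph{Under $(S2)$ or $(S3)$, the iterates are bounded.}\\
Take $r=1$, $\Lambda=\max(1,C(2+\nrm{x^*}))$, and $\epsilon$ as in \eqref{param}. Let $\clr$ be given by Theorem \ref{lyap}(ii), and let $\varrho_n$ be its least element with $\varrho_n\ge\max_{k\le n}d_k$. Since $\varrho_n\ge1$, $(A4)$ gives $|\lambda_n|\le\Lambda\varrho_n$ for all $n$. So Step 1 applies to almost every path. By \eqref{E1}, $\varrho_{k+1}\in\{\varrho_k,2\varrho_k\}$ for $k\ge N$.

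Suppose that $\varrho_n\to\infty$ on such a path, and let $N<m<n$ be two consecutive times at which it increases. For some $R$ we then have
\[\varrho_{m-1}=R/2,\qquad\varrho_m=\dots=\varrho_{n-1}=R,\qquad d_n>R.\]
By \eqref{E3}, $d_k\ge R/4$ for $m\le k<n$. Now \eqref{E1} at time $m-1$ and \eqref{E2} give
\[d_n\le(1+3\epsilon)R/2+5\Lambda\epsilon R<R,\]
a contradiction. Thus $\{X_n\}$, and with it $\{\lambda_n\}$, is almost surely bounded.

\textbf{Step 3:} \emph{Convergence.}\\
In all three cases we now know that $\sup_n|\lambda_n|<\infty$ almost surely. Fix $r>0$ and an integer $\Lambda\ge1$, and choose $\epsilon$ as in \eqref{param}. By Theorem \ref{lyap}(i), Step 1 applies with the constant sequence $\varrho_n=R=4r$.

Consider a path in $\{\sup_n|\lambda_n|\le\Lambda R\}$ on which the conclusions of Step 1 hold. Since $\sum\beta_k=\infty$ and $d_n\ge0$, \eqref{E2} shows that $d_k<R/4$ for some $k\ge N$. By \eqref{E3}, $d_n\le R/2$ for all $n>k$. Taking the union over $\Lambda$, we get $\limsup_nd_n\le2r$ almost surely. Letting $r\to0$ along a sequence completes the proof of Theorem \ref{main}.\qed

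\section{Proof of the Corollary}

The iteration \eqref{FB} is \eqref{SA} with $\Lb=\Bb$, $T=0$, the drift $G-g$, and
\[J_n(y)=(I+\beta_nA)^{-1}(y-\beta_ng).\]
If $v\in Az$, then $z=(I+\beta_nA)^{-1}(z+\beta_nv)$, and so
\begin{equation}\label{res}
\nrm{J_n(z)-z}\le\beta_n\nrm{v+g}.
\end{equation}
In particular $x^*\in Z_\epsilon$ for every $\epsilon$, so $(S3)$ holds in case (iv). In case (ii), \eqref{res} and Lemma \ref{cover}(iii), with $z_0=x^*$, give $(S1)$. In case (i), let $\Db$ be the domain of $A$. Then $A(x^*+ts)+g=tAs$ for $s\in\Db$. This gives thickness as in (ii), and it gives \eqref{growth} with $C_s=\nrm{As}$. So $(S2)$ holds.

For (iii) we use the following results of \cite{CL,CEL}, applied to periodic functions. For continuous $H$, $\beta>0$ and $v\in C(\Tb^d)$, the equation $u+\beta H(\nabla u)=v$ has a unique viscosity solution in $C(\Tb^d)$. If $u_1$ is a continuous subsolution with right side $v_1$, and $u_2$ is a continuous supersolution with right side $v_2$, then $\max(u_1-u_2)\le\max(v_1-v_2)$.

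It follows that $A$ is $m$-accretive. Its resolvents commute with translations, so they map Lipschitz functions to Lipschitz functions. Comparing $z$ with $J_n(z)$ also shows that, for a constant $\eta\ge0$,
\begin{equation}\label{visc}
-\eta\le H(\nabla z)+g\le\eta\ \text{ in the viscosity sense}\quad\Longrightarrow\quad\nrm{J_n(z)-z}\le\eta\beta_n.
\end{equation}

We have $x^*=(I+A)^{-1}(x^*-g)$. Given $\epsilon>0$, choose a Lipschitz function $v$ within $\epsilon/3$ of $x^*-g$, and put $z_0=(I+A)^{-1}v$. Then $z_0$ is Lipschitz, with constant $\ell$ say, and $\nrm{z_0-x^*}\le\epsilon/3$. Further, $H(\nabla z_0)=v-z_0$ is within $2\epsilon/3$ of $-g$.

Let $s\in C^1(\Tb^d)$. A $C^1$ test function $\varphi$ touches $z_0+s$ at a point exactly when $\varphi-s$ touches $z_0$ there, and then $|\nabla(\varphi-s)|\le\ell$ at that point. Since $H$ is uniformly continuous on bounded sets, $z_0+s$ satisfies the hypothesis of \eqref{visc} with $\eta=\epsilon$ whenever $s$ is small enough in the $C^1$ norm. So $z_0+s\in Z_\epsilon$ for all such small $s$. By Lemma \ref{cover}(iii), with $\Db=C^1(\Tb^d)$, the set $Z_\epsilon$ is thick. This gives $(S1)$ for bounded $\lambda_n$.

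If $H$ is Lipschitz, the same use of test functions shows that \eqref{visc} applies to $z=x^*+ts$ with $\eta=t\operatorname{Lip}(H)\max|\nabla s|$. This is \eqref{growth}, so $(S2)$ holds.\qed

\section{Necessity of the conditions}\label{sec-conv}

\begin{proof}[Proof of Theorem \ref{converse}(a)]
List the points of $Z$ without repetition as $z_1=0,z_2,\dots$. If $Z$ is finite, the index $k$ below stops at its cardinality. Let $\Gamma$ be the closed unit ball of $\Lb^*$.

\emph{The noise.} Take $\psi:\Lb\to\R$ and $E$ as in \eqref{thin}. Add to $\psi$ the function $\sum_i2^{-i}(1+\ell_i(x)^2)^{1/2}$, where the sequence $\ell_i\in\Gamma$ separates points. This makes $\psi$ strictly convex and preserves \eqref{thin}. Now scale $\psi$ and subtract a constant, so that it is $1$-Lipschitz and $\psi(0)=0$. Let the $W_n$ be i.i.d., each a uniformly chosen element of $E$ times an independent fair sign. For some $\eta>0$,
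\[\mu_j:=\E\,\psi'(z_j;W_1)\ge\eta\qquad\forall j.\]
Define $m_{j,0}=0$ and
\[m_{j,n+1}=(1-\beta_n)m_{j,n}+\beta_n\bigl(\psi'(z_j;W_{n+1})-\mu_j\bigr).\]
By Theorem \ref{main} on $\R$, $m_{j,n}\to0$ almost surely for each $j$. By strict convexity,
\[\gamma_k=\min_{i,j\le k,\ i\ne j}\bigl[\psi(z_i)-\psi(z_j)-\psi'(z_j;z_i-z_j)\bigr]>0,\]
where $\gamma_1=\infty$. Choose $0=n_1<n_2<\cdots$ such that
\[\P\Bigl(\sup_{n\ge n_k}\max_{j\le k}|m_{j,n}|>\gamma_k/2\Bigr)\le2^{-k},\]
and let $k(n)=\max\{k:n_k\le n\}$. By the Borel--Cantelli lemma, almost surely there is $N$ with
\begin{equation}\label{msmall}
|m_{j,n}|\le\gamma_{k(n)}/2\qquad\forall n\ge N,\ j\le k(n).
\end{equation}

\emph{The maps.} We use the Banach--Mazur embedding. In the weak$^*$ topology, $\Gamma$ is compact and metrizable, hence a continuous image of the Cantor set. Extending affinely across the gaps gives a continuous surjection $s\mapsto f_s$ of $[0,1]$ onto $\Gamma$. Identify $y\in\Lb$ isometrically with the function $y(s)=-f_s(y)$. For $x\in C[0,1]$, put
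\[P_j(x)=\max_s\bigl(x(s)-z_j(s)\bigr),\qquad J_n(x)=\min_{j\le k(n)}\bigl(z_j+P_j(x)\bigr),\]
the minimum being pointwise. Each $P_j$ is $1$-Lipschitz, so $J_n$ is nonexpansive. Since $J_n(x)\ge x$ and $P_j(z_j)=0$, we have $J_n(z_j)=z_j$ for $j\le k(n)$.

\emph{A lower bound.} Fix a path satisfying \eqref{msmall}. We show by induction that for $n\ge N$, pointwise on $[0,1]$,
\begin{equation}\label{lower}
X_n\ge t_n+\min_{i\le k(n)}\bigl(z_i+\psi(z_i)+m_{i,n}\bigr).
\end{equation}
Here $t_N$ is a real number chosen so that \eqref{lower} holds for $n=N$, and $t_{n+1}=(1-\beta_n)t_n+\beta_n\eta$. Note that $t_n\to\eta$.

Assume \eqref{lower} for some $n$, and let $j\le k(n)$. By the Hahn--Banach theorem, $\psi$ has a subgradient $f$ at $z_j$ with $f(W_{n+1})=\psi'(z_j;W_{n+1})$. It lies in $\Gamma$, so $f=f_s$ for some $s$. Put
\[b_i=z_i(s)+\psi(z_i)=\psi(z_i)-f(z_i).\]
Since $f$ is a subgradient at $z_j$, we have $b_j\le\psi(0)=0$, and $b_i\ge b_j+\gamma_{k(n)}$ for $i\le k(n)$, $i\ne j$. By \eqref{msmall}, the minimum in \eqref{lower} at the point $s$ is attained at $i=j$. Thus
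\begin{equation}\label{ats}
X_n(s)\ge t_n+b_j+m_{j,n}.
\end{equation}
For $Y=(1-\beta_n)X_n-\beta_nW_{n+1}$, using $b_j\le0$ and $\mu_j\ge\eta$, we get
\[Y(s)=(1-\beta_n)X_n(s)+\beta_n\psi'(z_j;W_{n+1})\ge t_{n+1}+b_j+m_{j,n+1}.\]
So $P_j(Y)\ge t_{n+1}+\psi(z_j)+m_{j,n+1}$ for every $j\le k(n)$. Since $X_{n+1}=J_n(Y)$ and $k(n+1)\ge k(n)$, this proves \eqref{lower} for $n+1$.

Finally, \eqref{ats} with $j=1$, for which $b_1=0$, gives $\nrm{X_n}\ge t_n+m_{1,n}\to\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}(b)]
The quotient in \eqref{UG} is nondecreasing in $t$. As \eqref{UG} fails, there are $\delta\in(0,1]$ and unit vectors $w,u_0,u_1,\dots$ with
\[\nrm{u_n+tw}+\nrm{u_n-tw}-2\ge2\delta t\qquad\forall t\ge\beta_n.\]
Let $J_n(y)=\nrm y\,u_{n+1}$, and let $W_n=\pm w$ with independent fair signs. Then $X_n=r_nu_n$ with $0\le r_n\le1$. With $a=(1-\beta_n)r_n$,
\[\E[r_{n+1}\mid\clf_n]=\tfrac12\bigl(\nrm{au_n+\beta_nw}+\nrm{au_n-\beta_nw}\bigr)\ge a+\delta\beta_n.\]
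Here we took $t=\beta_n/a$ if $a>0$, the case $a=0$ being clear. Thus $\E r_{n+1}\ge(1-\beta_n)\E r_n+\delta\beta_n$, and $\liminf_n\E r_n\ge\delta$. Being bounded, $r_n$ cannot tend to $0$ in probability.
\end{proof}

We close with three examples on $\R^2$ with the maximum norm. In each, $G=I$, $x^*=0$ and $\beta_n=1/(n+2)$.

\begin{remark}[A fixed operator]
Let $A(a,b)$ be $\{(-1,0)\}$ if $a<b$, $\{(0,-1)\}$ if $a>b$, and $\{(-t,0),(0,-t):0\le t\le1\}$ if $a=b$. Solving $x+\beta Ax\ni(a,b)$ gives
\[(I+\beta A)^{-1}(a,b)=\bigl(a\vee(b\wedge(a+\beta)),\ b\vee(a\wedge(b+\beta))\bigr).\]
Both coordinates are $1$-Lipschitz, so $A$ is $m$-accretive. It is also bounded and everywhere defined, and $0$ is the only zero of $I+A$. Its resolvents are the maps that produced the wrong limit \eqref{wrong}. For $\epsilon<1$, the set $Z_\epsilon$ is the part of the diagonal within $\epsilon$ of $0$. So a relatively open piece of a hyperplane is not enough in Theorem \ref{main}.
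\end{remark}

\begin{remark}[The explicit iteration]
Let $J_n=I$ and $\lambda_n=1$. The map $T(a,b)=(-\Ind_{\{a<b\}},-\Ind_{\{b<a\}})$ is a selection of the operator $A$ above, so it is accretive. It vanishes exactly on the diagonal. Let $W_n=(\xi_n,-\xi_n)$, with the $\xi_n$ independent and uniform on $[-1,1]$. Almost surely $X_n=(a_n,b_n)$ is off the diagonal for all $n\ge1$. Hence $a_{n+1}+b_{n+1}=(1-\beta_n)(a_n+b_n)+\beta_n$, and $a_n+b_n\to1$.

By contrast, take $T(a,b)=(-\Ind_{\{a<b\}},0)$. This map is accretive, because $\max(|p-t|,|q|)\ge\max(|p|,|q|)$ for $p<q$ and $t>0$. It also jumps at $0$, but it vanishes on a half-plane. So $(S2)$ holds, and $X_n\to0$ almost surely.
\end{remark}

\begin{remark}[The growth condition]
Condition \eqref{growth} cannot be omitted from $(S2)$. Let $T=0$ and $J_n(a,b)=(a\vee(b-1),\,b\vee(a-1))$. This is a nonexpansive retraction onto the strip $|a-b|\le1$, so $Z_\epsilon$ contains a ball. Take $W_n=\pm(1,-1)$, $\lambda_n=3\nrm{X_n}$ and $X_0=(2,2)$, and let $M_n$ be the larger coordinate of $X_n$. If $M_n\ge n+2$, then
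\[M_{n+1}\ge(1-\beta_n)(M_n-1)+3\beta_nM_n\ge M_n+1.\]
So $\nrm{X_n}\to\infty$ on every path.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bi} P. Bianchi, Ergodic convergence of a stochastic proximal point algorithm, \emph{SIAM J. Optim.} 26 (2016).

\bibitem{BCCL} T. Bittar, P. Carpentier, J.-P. Chancelier and J. Lonchampt, The stochastic Auxiliary Problem Principle in Banach spaces: measurability and convergence, arXiv:2101.08073.

\bibitem{CMSS} Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam, Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes, \emph{Advances in Neural Information Processing Systems} 33 (2020).

\bibitem{CP} P. L. Combettes and J.-C. Pesquet, Stochastic approximations and perturbations in forward-backward splitting for monotone operators, \emph{Pure Appl. Funct. Anal.} 1 (2016).

\bibitem{CEL} M. G. Crandall, L. C. Evans and P.-L. Lions, Some properties of viscosity solutions of Hamilton--Jacobi equations, \emph{Trans. Amer. Math. Soc.} 282 (1984).

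\bibitem{CL} M. G. Crandall and P.-L. Lions, Viscosity solutions of Hamilton--Jacobi equations, \emph{Trans. Amer. Math. Soc.} 277 (1983).

\bibitem{KR1} R. L. Karandikar and B. V. Rao, Stochastic approximation in infinite dimensions, arXiv:2402.17258.

\bibitem{KR2} R. L. Karandikar and B. V. Rao, Stochastic approximation in Banach spaces without geometric constraints, arXiv preprint, July 2026.

\bibitem{KRV} R. L. Karandikar, B. V. Rao and M. Vidyasagar, Revisiting stochastic approximation and stochastic gradient descent, arXiv:2505.11343.

\bibitem{KC} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.

\bibitem{NNNM} H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri, Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size, arXiv:2602.10580.

\bibitem{Pi} N. Pischke, Weak convergence of the stochastic proximal point method in metric spaces, arXiv:2605.20805.

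\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951).

\bibitem{RVV} L. Rosasco, S. Villa and B. C. V\~u, Stochastic forward-backward splitting for monotone inclusions, \emph{J. Optim. Theory Appl.} 169 (2016).

\bibitem{Za} L. Zaj\'{\i}\v{c}ek, On the differentiation of convex functions in finite and infinite dimensional spaces, \emph{Czechoslovak Math. J.} 29 (1979).

\end{thebibliography}

\end{document}
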